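# THE COST OF TIKHONOV REGULARIZATION WITH SPARSITY CONSTRAINTS: A SHARP TRADE-OFF BETWEEN SPARSENESS AND SPEED

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the minimizer of a Tikhonov functional with a weighted $\ell_p$ penalty of Besov type can be approximated, in the norm of the penalty, from $k$ evaluations of a linear operator and its adjoint. All other computations are free. The error is the worst case over operators of norm at most one and solutions in the unit ball of the penalty, with noise level $\delta$ and regularization parameter $\alpha$ satisfying $\delta^2\le\alpha\le1$. Let $\gamma$ be the smoothness of the penalty divided by the dimension. The optimal error is $\exp(-\sqrt{(p-1)\alpha}\,k^{1+\gamma})$ while $\alpha k^{2\gamma}$ is small, and $(\alpha k^{2\gamma})^{-k/(p-1)}$ once it is large. Both formulas hold up to constants, in front and in the exponent, that do not depend on $p\in(1,2]$. The upper bounds are attained by a deterministic method. The lower bounds hold for all randomized methods, even with exact data.

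**Key words.** inverse problems, sparsity, information-based complexity, lower bounds

**AMS subject classifications.** 65J20, 65J22, 65Y20, 90C25

## 1. Introduction.

We study the effort needed to compute a regularized solution of an equation $Ax=y$ from data with $\|y^\delta-y\|\le\delta$. Here $x=(x_j)$ is the sequence of coefficients of the unknown function, and the regularized solution is a minimizer of

$$J(x)=\tfrac12\|Ax-y^\delta\|^2+\alpha\Psi(x)^p,\qquad \Psi(x)=\Big(\sum_j\beta_j|x_j|^p\Big)^{1/p},\qquad 1\le p\le2. \tag{1.1}$$

For wavelet coefficients and suitable weights, $\Psi$ is the norm of the Besov space $B^s_{p,p}$ in dimension $d$. We write $\gamma=s/d$.

Daubechies, Defrise, and De Mol [5] minimized (1.1) by means of surrogate functionals, and Ramlau and Teschke [17] developed this approach for nonlinear operators and one-homogeneous penalties. Ramlau [16] treated nonlinear operators with the penalty in (1.1). He proved convergence of the minimizers in the norm $\Psi$ as $\alpha\to0$ and $\delta^2/\alpha\to0$. One of his reasons for considering $1<p<2$ was experimental: the minimization was very slow for $p=1$ and became faster with growing $p$. He suggested that sparseness might therefore be traded for speed. This leaves open whether the effect belongs to one iteration or to the problem, and how much speed can be gained.

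We answer both questions for linear operators, in the worst case over $\|A\|\le1$ and solutions with $\Psi(x^\dagger)\le1$, for $\delta^2\le\alpha\le1$. Let $\mathcal E_k$ be the smallest $\Psi$-distance to a minimizer that can be guaranteed with $k$ evaluations of $A$ or $A^*$. We show that

$$\mathcal E_k\approx\begin{cases}\exp\big(-\sqrt{(p-1)\alpha}\;k^{1+\gamma}\big)&\text{if }\alpha k^{2\gamma}\text{ is small},\\[2pt] (\alpha k^{2\gamma})^{-k/(p-1)}&\text{if }\alpha k^{2\gamma}\text{ is large},\end{cases} \tag{1.2}$$

up to constants, in front and in the exponent, that are independent of $p$, $\alpha$, $\delta$, and $k$.

In the first range the speed is proportional to $\sqrt{p-1}$, so the effect observed in [16] cannot be removed by any method. At $k\approx\alpha^{-1/(2\gamma)}$ the dependence on $p$ is reversed, and the sparser penalty becomes the faster one. For the penalties $B^1_{p,p}([0,1])$ used in [16], a fixed small error costs about $\min\{\alpha^{-1/2},((p-1)\alpha)^{-1/4}\}$ evaluations. The surrogate iteration can need a multiple of $\alpha^{-1}$ steps. Our lower bounds use compact injective operators, so they also apply to the nonlinear class of [16]. The upper bounds are proved for linear operators only.

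Linear convergence of iterated shrinkage was studied by Bredies and Lorenz [3], and acceleration for composite functionals in [1, 8, 14, 20]. The closest complexity results concern function values on unweighted $\ell_p$ balls; see Guzmán and Nemirovski [10] for lower bounds. For convex quadratics, Ouyang [15] obtained the rate $k^{-3}$ on the $\ell_1$ ball. Loginov et al. [11, Appendix H] obtained $k^{-1-2/p}$ for $1\le p<2$, with a matching lower bound, by spending evaluations on learning the operator. Nonquadratic functions are treated in [11, 12]. Our method also learns part of the operator, and its bound for function values has the same order when $\beta_j\equiv1$. Restarting a method with a polynomial rate, however, gives a cost proportional to $\log(1/\varepsilon)$ for accuracy $\varepsilon$. By (1.2), the optimal cost in the first range is proportional to $\log(1/\varepsilon)^{1/(1+\gamma)}$. To our knowledge, neither line of (1.2) was known for $1<p<2$.

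For $p=2$ and $\beta_j\equiv1$, the first line of (1.2) is the rate of the conjugate gradient method. Its optimality for linear systems is classical for deterministic methods [13]. Dereziński, Epperly, and Meyer [6] proved it for randomized methods; see also [4, 18]. The hard matrices in [6] have dimension much larger than $k$. We cannot use them, because the curvature of the penalty grows with the number of coefficients over which the solution is spread. Braverman et al. [2] work in dimension proportional to $k$, but their bound for linear systems loses logarithmic factors and does not give the dependence on the accuracy. We therefore prove a lower bound in dimension $4k$ that is valid at every accuracy. As in [2, 6], it starts from the fact that the unobserved part of a random matrix remains random.

Section 2 fixes the setting and states the result. The method is analyzed in Section 3, and the lower bounds are proved in Section 4. In Section 5 we compute the cost of a given accuracy and compare it with that of the surrogate iteration.

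## 2. Weights, admissible problems, and the main result.

Let $1\le p\le2$, $\sigma\ge0$, and $\gamma=\sigma+1/p-1/2$. We assume that, for some $K\ge1$,

$$\beta_j\ge j^{p\sigma}\quad\text{for all }j\in\mathbb N, \tag{2.1}$$

$$\text{for every }L\in\mathbb N\text{ there are }L\text{ indices with a common weight }\beta\le KL^{p\sigma}. \tag{2.2}$$

The weights $\beta_j\equiv1$ satisfy these conditions with $\sigma=0$. For $B^s_{p,p}$ on a bounded domain in $\mathbb R^d$, level $l$ contains about $2^{dl}$ wavelets, each with weight $2^{lp(s+d/2-d/p)}$. Enumerate them level by level and multiply the weights by a constant. If $s/d\ge1/p-1/2$, then (2.1) and (2.2) hold with $\gamma=s/d$.

Let $0<\alpha\le1$ and $0\le\delta\le\sqrt\alpha$. This includes, for small $\delta$, every parameter rule admitted in [16]. A pair $(A,y^\delta)$ is *admissible* if $A$ is a linear operator on the real space $\ell_2$ with $\|A\|\le1$, and

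$$\|Ax^\dagger-y^\delta\|\le\delta\quad\text{for some }x^\dagger\text{ with }\Psi(x^\dagger)\le1 .$$

Norms without an index are $\ell_2$ norms or the associated operator norms.

A *method* knows $y^\delta$, $\alpha$, $\delta$, $p$, and the weights. It may apply $A$ or $A^*$ to at most $k$ vectors, chosen adaptively and possibly at random, and then returns some $\hat x$. All its choices are measurable, and all other computations are free. We set

$$\mathcal E_k=\inf_{\text{methods}}\ \sup_{(A,y^\delta)\text{ admissible}}\ \mathbb E\,\operatorname{dist}_\Psi(\hat x,\operatorname{argmin}J).$$

THEOREM 2.1. *Assume (2.1) and (2.2). There are constants $c,C>0$, depending only on $K$ and an upper bound for $\gamma$, such that the following holds for all $1\le p\le2$, $\delta^2\le\alpha\le1$, and $k\ge1$. Put $\Theta=\alpha k^{2\gamma}$.*

(a) *If $\Theta\le c$, then*
$$c\exp\big(-Ck\sqrt{(p-1)\Theta}\big)\le\mathcal E_k\le C\exp\big(-ck\sqrt{(p-1)\Theta}\big).$$

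(b) *If $\Theta\ge C$ and $p>1$, then*
$$c\,\Theta^{-Ck/(p-1)}\le\mathcal E_k\le C\,\Theta^{-ck/(p-1)}.$$
*If $\Theta\ge C$ and $p=1$, then $\mathcal E_k=0$.*

*The upper bounds are attained by a deterministic method. The lower bounds remain true if $A$ is required to be compact and injective and the data are exact.*

From now on $x^*$ is a minimizer of $J$, and we write

$$J^*=J(x^*),\qquad r^*=A^*(y^\delta-Ax^*),\qquad R_j(t)=\alpha\beta_j|t|^p,\qquad R(x)=\sum_jR_j(x_j).$$

Varying one coefficient shows that $r_j^*\in\partial R_j(x_j^*)$. We will need the following standard estimates.

LEMMA 2.2. *For an admissible pair we have $\Psi(x^*)^p\le3/2$, $\|r^*\|^2\le3\alpha$, and*

$$\tfrac12\|A(x-x^*)\|^2\le J(x)-J^* . \tag{2.3}$$

*If $p>1$ and $J(x)-J^*\le\frac12(p-1)\alpha\varepsilon$ with $\varepsilon\le1$, then $\Psi(x-x^*)\le\sqrt{6\varepsilon}$.*

*Proof.* The first two bounds follow from $J^*\le J(x^\dagger)\le3\alpha/2$. Expanding the square gives

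$$J(x)-J^*=\tfrac12\|A(x-x^*)\|^2+\sum_j\big[R_j(x_j)-R_j(x_j^*)-r_j^*(x_j-x_j^*)\big].$$

Each bracket is nonnegative, which proves (2.3). For $p>1$, Taylor's formula bounds the $j$th bracket from below by

$$\tfrac12(p-1)\alpha\beta_j(|x_j|+|x_j^*|)^{p-2}(x_j-x_j^*)^2 .$$

Let $\Delta=\Psi(x-x^*)$. By Hölder's inequality,

$$\Delta^2\le\Psi(|x|+|x^*|)^{2-p}\sum_j\beta_j(|x_j|+|x_j^*|)^{p-2}(x_j-x_j^*)^2\le(3+\Delta)\varepsilon .$$

Hence $\Delta\le3$, and then $\Delta^2\le6\varepsilon$. □

## 3. A method that attains the bounds.

The penalty is strongly convex in the small coefficients, and only a few coefficients can be large. We compute the columns of $M=A^*A$ that belong to large coefficients and minimize exactly over those coefficients. The vector $A^*y^\delta$ is computed once, and each product with $M$ costs two evaluations.

Let $S\subset\mathbb N$ be finite, and extend vectors on $S$ or $S^c$ by zero. For $z\in\ell_2(S^c)$ put

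$$f_S(z)=\min_{\xi\in\mathbb R^S}\Big\{\tfrac12\|A(\xi+z)-y^\delta\|^2+R(\xi)\Big\},\qquad J_S(z)=f_S(z)+R(z).$$

If $\xi$ attains the minimum, we call $\bar z=\xi+z$ a *completion* of $z$. Then $J(\bar z)=J_S(z)$. Let $g_S(z)$ be the restriction of $A^*(A\bar z-y^\delta)$ to $S^c$. Once $Mz$ and the columns of $M$ with indices in $S$ are known, $\bar z$, $M\bar z$, and $g_S(z)$ require no further evaluation.

LEMMA 3.1. *The vector $g_S(z)$ does not depend on the completion. Moreover, $\|g_S(z')-g_S(z)\|\le\|z'-z\|$ and*

$$0\le f_S(z')-f_S(z)-\langle g_S(z),z'-z\rangle\le\tfrac12\|z'-z\|^2 . \tag{3.1}$$

*Proof.* The upper bound follows by using $\xi$ as a competitor for $z'$. The optimality condition for $\xi$ shows that the middle term in (3.1) is at least $\frac12\|A(\bar z'-\bar z)\|^2$. Exchanging $z$ and $z'$ and adding, we get

$$\|g_S(z')-g_S(z)\|^2\le\|A(\bar z'-\bar z)\|^2\le\langle g_S(z')-g_S(z),z'-z\rangle .$$

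This gives the remaining claims. □

Fix $n\in\mathbb N$ and set

$$\tau=n^{-\gamma-1/2},\qquad\theta=\alpha n^{2\gamma},\qquad m=(p-1)\theta .$$

Since $n^{p\sigma}\tau^p=1/n$, condition (2.1) and Lemma 2.2 yield

$$\sum_{j>n}|x_j^*|^p\le\tfrac32n\tau^p,\qquad R_j''(t)\ge m\,|t/\tau|^{p-2}\quad(j>n,\ t\ne0). \tag{3.2}$$

We use an accelerated shrinkage iteration of the type considered in [14, 20], but interrupt a step as soon as a coefficient reaches $\tau$. The state consists of a finite set $S$, a number $B\ge0$, and vectors $x,z\in\ell_2(S^c)$ with $\|z\|_\infty<\tau$. Initially $S=\{1,\dots,n\}$, $B=0$, and $x=z=0$.

Let $\mu=1+mB$, and let $\bar a>0$ solve $\bar a^2=\mu(B+\bar a)$. For $0<a\le\bar a$ define

$$\begin{aligned}B^+&=B+a,\qquad v=(Bx+az)/B^+,\\ z^+&=\operatorname*{argmin}_{u\in\ell_2(S^c)}\Big\{a\langle g_S(v),u\rangle+aR(u)+\tfrac\mu2\|u-z\|^2\Big\},\\ x^+&=(Bx+az^+)/B^+ .\end{aligned} \tag{3.3}$$

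Thus $z^+$ is obtained from $z-ag_S(v)/\mu$ by componentwise shrinkage. Shrinkage is nonexpansive, fixes zero, and depends continuously on its parameter. By Lemma 3.1 and dominated convergence, $z^+$ depends continuously on $a$ in $\ell_2$ and tends to $z$ as $a\to0$.

We take the smallest $a$ with $\|z^+\|_\infty=\tau$, or $a=\bar a$ if there is none. This choice costs no evaluation, because $Mv$ is a combination of $Mx$ and $Mz$. A step with $a=\bar a$ is called *full*. After each step we compute $Mz^+$. We then add to $S$ all indices with $|z_j^+|=\tau$, compute their columns, and delete these coefficients from $x^+$ and $z^+$. We stop after $n$ full steps and let $\hat x$ be a completion of the last $x$.

PROPOSITION 3.2. *For an admissible pair the iteration uses at most $77n$ evaluations, and*

$$J(\hat x)-J^*\le6n^{-2-2\gamma}. \tag{3.4}$$

*If we return $\hat x$ when the final $B$ satisfies $mB\ge3$, and $0$ otherwise, then the $\Psi$-error is at most*

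$$9\big(1+\sqrt{m/8}\big)^{-n}. \tag{3.5}$$

*Proof.* Let $\phi(t)=t^2/2$ for $|t|\le\tau$ and $\phi(t)=\tau|t|-\tau^2/2$ otherwise. Put

$$D(u,t)=\phi(u)-\phi(t)-\phi'(t)(u-t)\ge0 .$$

By (3.2), $R_j-m\phi$ is convex for $j>n$. We consider

$$P=B\,(J_S(x)-J^*)+(1+mB)\sum_{j\notin S}D(x_j^*,z_j)\ge0 .$$

Since $\phi(t)\le\tau^{2-p}|t|^p$, the initial value of $P$ is at most $\frac32n\tau^2=\frac32n^{-2\gamma}$.

We first show that (3.3) does not increase $P$. Write $g=g_S(v)$ and fix $j\notin S$. Both $z_j$ and $z_j^+$ lie in $[-\tau,\tau]$. Hence $z_j^+$ also minimizes

$$\psi_j(u)=ag_ju+aR_j(u)+\mu D(u,z_j),$$

and $D(z_j^+,z_j)=\frac12(z_j^+-z_j)^2$. As $\psi_j-(\mu+am)\phi$ is convex,

$$\psi_j(x_j^*)\ge\psi_j(z_j^+)+(\mu+am)D(x_j^*,z_j^+).$$

The convex function $\ell(u)=f_S(v)+\langle g,u-v\rangle+R(u)$ lies below $J_S$ by (3.1). In particular, $\ell(x^*|_{S^c})\le J^*$. Summing over $j$, we obtain

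$$a\ell(z^+)+\tfrac\mu2\|z^+-z\|^2+(1+mB^+)\sum_{j\notin S}D(x_j^*,z_j^+)\le aJ^*+\mu\sum_{j\notin S}D(x_j^*,z_j).$$

On the other hand, $x^+-v=a(z^+-z)/B^+$ and $a^2\le\mu B^+$. Thus (3.1) and the convexity of $\ell$ give

$$B^+J_S(x^+)\le BJ_S(x)+a\ell(z^+)+\tfrac\mu2\|z^+-z\|^2 .$$

Adding the last two inequalities proves the claim.

Adding an index $j$ to $S$ does not increase $J_S(x)$, and it removes the term $D(x_j^*,\pm\tau)$ from the sum. If $|x_j^*|\le\tau/2$, then $P$ drops by at least $\tau^2/8$. This can happen at most $12n$ times. By (3.2), at most $6n$ indices $j>n$ have $|x_j^*|>\tau/2$. So at most $18n$ indices are ever added. Every step that is not full adds an index. Hence there are at most $19n$ steps and $19n$ columns, which cost at most $1+76n$ evaluations.

In a full step,

$$\sqrt{B^+}-\sqrt B\ge\frac{\bar a}{2\sqrt{B^+}}=\frac12\sqrt{1+mB}\ge\max\Big\{\frac12,\frac{1+\sqrt{mB}}{\sqrt8}\Big\}.$$

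At the end we therefore have $B\ge n^2/4$ and $1+\sqrt{mB}\ge(1+\sqrt{m/8})^n$. The bound on $P$ gives $J(\hat x)-J^*\le\frac32n^{-2\gamma}/B$, and (3.4) follows.

If $mB\ge3$, Lemma 2.2 with $\varepsilon=3/(mB)$ gives

$$\Psi(\hat x-x^*)\le\sqrt{18/(mB)}\le9/(1+\sqrt{mB}).$$

If $mB<3$, the bound (3.5) exceeds $3$, whereas $\Psi(x^*)\le3/2$. □

For large $\theta$ we add a second phase. It begins with a screening step in the spirit of [9].

PROPOSITION 3.3. *Let $\theta\ge e^8$. With at most $83n$ evaluations one can compute a minimizer of $J$ if $p=1$, and a vector with $\Psi$-error at most $3\,\theta^{-n/(16(p-1))}$ if $p>1$.*

*Proof.* After the iteration above, $\hat r=A^*(y^\delta-A\hat x)$ is known. By (2.3) and (3.4),

$$\|\hat r-r^*\|\le\sqrt{12\alpha/\theta}\,/n\le\sqrt{\alpha/n},$$

and hence $\|\hat r\|\le3\sqrt\alpha$. Let $S$ now consist of $1,\dots,n$ and the indices of the $n$ largest $|\hat r_j|$. We compute the missing columns. For $j\notin S$ we have $|r_j^*|\le4\sqrt{\alpha/n}$. If $x_j^*\ne0$, then also

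$$|r_j^*|=p\alpha\beta_j|x_j^*|^{p-1}\ge\sqrt\theta\,\sqrt{\alpha/n}\;|x_j^*/\tau|^{p-1}.$$

For $p=1$ these bounds are contradictory. Thus $x^*$ is supported in $S$, and a completion of $0$ minimizes $J$.

For $p>1$ they give $|x_j^*|\le\omega\tau$ for $j\notin S$, where $\omega=\theta^{-1/(4(p-1))}$. The inequality $e^t\ge t$ shows that $(p-1)\omega^{-1/2}\ge\frac18\log\theta\ge1$. By (3.2), each $R_j$ with $j\notin S$ is therefore strongly convex on $[-\omega\tau,\omega\tau]$, with modulus at least

$$(p-1)\theta\omega^{p-2}\ge(p-1)\omega^{-1}\ge\omega^{-1/2}.$$

Starting from $z_0=0$, we perform $n+1$ steps of

$$z_{l+1}=\operatorname*{argmin}_{u\in\ell_2(S^c),\ \|u\|_\infty\le\omega\tau}\big\{\langle g_S(z_l),u\rangle+R(u)\big\}.$$

By Lemma 3.1 this map has Lipschitz constant $\omega^{1/2}$. It fixes $z^*=x^*|_{S^c}$, and $\|z^*\|^2\le\frac32n\tau^2=\frac32\alpha/\theta$ by (3.2). Comparing $z_{l+1}$ with the competitor $z^*$ and using (3.1), we get

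$$J_S(z_{n+1})-J^*\le\tfrac12\|z_{n+1}-z_n\|^2\le2\|z_n-z^*\|^2\le3\alpha\omega^n/\theta\le\tfrac12(p-1)\alpha\,\omega^{n/2}.$$

By Lemma 2.2, a completion of $z_{n+1}$ has error at most $\sqrt6\,\omega^{n/4}$. The second phase needs at most $2n+1$ products with $M$. □

*Proof of the upper bounds in Theorem 2.1.* Take $n=\lfloor k/83\rfloor$. In case (a) we may assume $k\ge83$, since otherwise $\hat x=0$ suffices. Then $n\ge k/166$ and $m\le1$. The claim follows from (3.5) and $\log(1+\sqrt{m/8})\ge\sqrt m/4$.

In case (b), a large $C$ ensures $k\ge83$ and $\theta\ge166^{-2\gamma}\Theta\ge\max\{e^8,\sqrt\Theta\}$. Now Proposition 3.3 applies. □

## 4. A lower bound for all methods.

We first show that the resolvent of a random unitary matrix is hard to compute. We then build it into a Tikhonov functional.

### 4.1. The resolvent of a random unitary matrix.

Let $n\ge4k$. Let $U$ be a Haar distributed unitary $n\times n$ matrix, and let $b$ be independent of $U$ and uniformly distributed on the unit sphere of $\mathbb C^n$. Fix $0<\varrho<1$. Consider a deterministic method that sees $b$ and forms $k$ products, each with $U$ or $U^*$. Let $\mathcal F_t$ be its information after $t$ products.

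At that time $U$ is known on a subspace $V$, and $U^*$ is known on $W=UV$. By linearity we may assume that the next product is either $w=Uv$ with a unit vector $v\perp V$, or $v=U^*w$ with a unit vector $w\perp W$. Thus $\dim V=t$. Put $U_t=UP_V$, where $P_V$ is the orthogonal projection onto $V$.

By induction and the invariance of Haar measure, given $\mathcal F_t$, the restriction of $U$ to $V^\perp$ is a uniformly distributed isometry onto $W^\perp$; compare [6, Theorem 3.1]. For both kinds of product we therefore have $U_{t+1}=U_t+wv^*$. One of the vectors $v,w$ is determined by $\mathcal F_t$, and the other is uniformly distributed on the unit sphere of $V^\perp$ or $W^\perp$, respectively. Define

$$G_t=(I-\varrho U_t)^{-1},\qquad f_t=P_{V^\perp}G_tb,\qquad Q_t=\varrho P_{V^\perp}G_t|_{W^\perp}.$$

The map $Q_t:W^\perp\to V^\perp$ is essentially the characteristic function of $U_t$ in the sense of [19], but we need nothing from that theory. The number $|\det Q_t|$ is the product of its singular values.

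LEMMA 4.1. *We have $\mathbb E\log\|f_k\|^2\ge4k\log\varrho-1$.*

*Proof.* We drop the index $t$ and mark the next state by $+$. If $w\in W^\perp$ and $x=Gw$, then $x=w+\varrho U_tx$ is an orthogonal sum. Hence $\|x\|^2=\|w\|^2+\varrho^2\|P_Vx\|^2$, and so $\|Q\|\le\varrho$.

Let $z=Qw$ and $q=v^*z$, so that $|q|<1$. The Sherman–Morrison formula gives

$$f^+=(I-vv^*)\Big(f+\frac{v^*f}{1-q}\,z\Big),\qquad Q^+=(I-vv^*)\Big(Q+\frac{z\,v^*Q}{1-q}\Big)\Big|_{W^\perp\cap w^\perp}. \tag{4.1}$$

The conditional law of the random vector $v$ or $w$ is unchanged if we multiply it by $\zeta$ with $|\zeta|=1$. We may therefore average over $\zeta$ first. The average of $\log|1-q|$ is then zero. We also use that, for a vector-valued polynomial $\Phi$ in $\zeta$ or in $\bar\zeta$, the average of $\log\|\Phi\|$ is at least $\log\|\Phi(0)\|$, by subharmonicity.

By (4.1), $Q^+$ is the Schur complement of the entry $q-1$ in $Q-vw^*$. Hence

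$$|\det Q^+|=\frac{|\det(Q-vw^*)|}{|1-q|}.$$

Averaging shows that $\log|\det Q_t|$ is a submartingale. Since $Q_0=\varrho I$,

$$\mathbb E\log|\det Q_t|\ge n\log\varrho . \tag{4.2}$$

Let $N=n-t$. We claim that

$$\mathbb E\big[\log\|f^+\|^2\,\big|\,\mathcal F_t\big]\ge\log\|f\|^2+\frac{\log|\det Q|^2-2}{N-2}. \tag{4.3}$$

By homogeneity we may assume $\|f\|=1$. All expectations in the proof of (4.3) are conditional on $\mathcal F_t$.

Suppose first that $v$ is the random vector. From (4.1),

$$(1-q)\,f^*f^+=1-|v^*f|^2-v^*\big(z-(f^*z)f\big).$$

We have $\|f^+\|\ge|f^*f^+|$, and $|v^*f|^2$ has the Beta$(1,N-1)$ distribution. Averaging gives

$$\mathbb E\log\|f^+\|^2\ge2\,\mathbb E\log(1-|v^*f|^2)=-\frac2{N-1},$$

which implies (4.3).

Now suppose that $w$ is random. Write $f=\kappa v+f'$ with $f'\perp v$. Choose a plane in $V^\perp$ containing $v$ and $f$, and let $\Pi$ project onto its orthogonal complement. Then

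$$(1-q)f^+=(1-q)f'+\kappa(I-vv^*)z .$$

If $w$ is replaced by $\zeta w$, the squared norm of this vector has the form

$$\big|\,\|f'\|+\zeta\ell\,\big|^2+|\kappa|^2\|\Pi z\|^2$$

with $\ell$ independent of $\zeta$. We apply the subharmonicity bound to $\Phi(\zeta)=(\|f'\|+\zeta\ell,\ |\kappa|\,\|\Pi z\|)$. Since $\|f'\|^2+|\kappa|^2=1$ and $\|\Pi z\|\le1$, this yields

$$\mathbb E\log\|f^+\|^2\ge\mathbb E\log\big(\|f'\|^2+|\kappa|^2\|\Pi z\|^2\big)\ge\mathbb E\log\|\Pi Qw\|^2 .$$

Let $1\ge s_1\ge\dots\ge s_N$ be the singular values of $Q$. The $i$th singular value of $\Pi Q$ is at least $s_{i+2}$. In a suitable orthonormal basis we thus have $\|\Pi Qw\|^2\ge\sum_{i\le N-2}s_{i+2}^2|w_i|^2$.

The variable $X=\sum_{i\le N-2}|w_i|^2$ has the Beta$(N-2,2)$ distribution, so $\mathbb E\log X\ge-2/(N-2)$. By symmetry, $\mathbb E(|w_i|^2/X)=1/(N-2)$ for $i\le N-2$. Concavity of the logarithm now gives

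$$\mathbb E\log\|\Pi Qw\|^2\ge\mathbb E\log X+\frac1{N-2}\sum_{i=3}^N\log s_i^2\ge\frac{\log|\det Q|^2-2}{N-2}.$$

This proves (4.3). By induction, $f_t\ne0$ almost surely.

Finally, $\|f_0\|=1$, and $N-2\ge n/2$ for $t<k$. Summing (4.3) and using (4.2), we obtain $\mathbb E\log\|f_k\|^2\ge4k\log\varrho-4k/n$. □

We identify $\mathbb C^n$ with $\mathbb R^{2n}$. For $0\le\vartheta\le1$ put

$$h=(I-\varrho U)^{-1}b-\vartheta\,U^*(I-\varrho U^*)^{-1}b,\qquad H=\sqrt{2n(1-\varrho^2)}\;h\in\mathbb R^{2n}. \tag{4.4}$$

PROPOSITION 4.2. *Let $n\ge4k$ and $1-\varrho\ge1/n$. Then $\mathbb EH_j^2\le4$ and $\mathbb EH_j^4\le240$ for all $j$. Every $\mathcal F_k$-measurable vector $\hat H$ satisfies*

$$\frac1{2n}\,\mathbb E\|\hat H-H\|_1\ge\frac{\varrho^{6k+3}}{600}.$$

*Proof.* Let $h_1=(I-\varrho U)^{-1}b$. From $\|h_1-b\|=\varrho\|h_1\|$ we get

$$Z:=(1-\varrho^2)\|h_1\|^2=2\operatorname{Re}b^*h_1-1=1+2\operatorname{Re}\sum_{l\ge1}\varrho^l\,b^*U^lb . \tag{4.5}$$

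The law of $U$ is invariant under multiplication by a phase. Hence the terms of the series are centered and orthogonal, and $\mathbb EZ=1$. It is known that $\mathbb E|\operatorname{tr}U^l|^2=\min\{l,n\}$ for $l\ge1$; see [7, Theorem 2.1]. Therefore

$$\mathbb E|b^*U^lb|^2=\frac{n+\mathbb E|\operatorname{tr}U^l|^2}{n(n+1)}\le\frac2n,\qquad\mathbb EZ^2\le1+\frac{4}{n(1-\varrho^2)}\le5 .$$

As $U$ is normal, $\|h\|\le2\|h_1\|$, that is, $\|H\|^2\le8nZ$. The law of $H$ is unitarily invariant, so its direction is uniform and independent of its length. This gives $\mathbb EH_j^2\le4\,\mathbb EZ$ and $\mathbb EH_j^4\le48\,\mathbb EZ^2$.

Given $\mathcal F_k$, the matrix $U_\zeta=U_k+\zeta(U-U_k)$ has the same law as $U$ for every $|\zeta|=1$. With $U_\zeta$ in place of $U$, the vector $h_1$ is a power series in $\zeta$ with constant term $G_kb$. The second term of $h$ is a power series in $\bar\zeta$. By Parseval's identity, the average over $\zeta$ of the squared distance from $h$ to any fixed vector is at least the average of $\|h_1\|^2-\|G_kb\|^2$.

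By (4.5), the average of $(1-\varrho^2)\|h_1\|^2$ equals $2\operatorname{Re}b^*G_kb-1$. From $\|G_kb-b\|^2=\varrho^2(\|G_kb\|^2-\|f_k\|^2)$ we see that

$$2\operatorname{Re}b^*G_kb-1=(1-\varrho^2)\|G_kb\|^2+\varrho^2\|f_k\|^2 .$$

For $Y=H-\mathbb E[H\,|\,\mathcal F_k]$, Lemma 4.1 and Jensen's inequality thus give

$$\frac1{2n}\,\mathbb E\|Y\|^2\ge\varrho^2\,\mathbb E\|f_k\|^2\ge\varrho^{4k+2}/e .$$

Also $\mathbb EY_j^4\le16\cdot240$. Hölder's inequality, applied on the product of the probability space with the uniformly weighted index set, yields

$$\frac1{2n}\,\mathbb E\|Y\|_1\ge\frac{(\varrho^{4k+2}/e)^{3/2}}{\sqrt{3840}}\ge\frac{\varrho^{6k+3}}{300}.$$

The claim follows because $\mathbb E\|Y\|_1\le2\,\mathbb E\|\hat H-H\|_1$. □

### 4.2. Construction of the operator.

Let $n=4k$ and $L=4n$. By (2.2) there is a set $\Lambda$ of $L$ indices with a common weight $\beta$, and $\beta\ge L^{p\sigma}$ by (2.1). In this subsection we set

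$$\theta=\alpha\beta^{2/p}L^{2/p-1},\qquad\text{so that}\qquad\Theta\le\theta\le16^{2\gamma}K^2\Theta .$$

We will linearize the penalty at the vector $a\mathbf 1$ on $\Lambda$, where $a=\omega(\beta L)^{-1/p}$ and hence $\Psi(a\mathbf 1)=\omega$. With parameters $\omega$ and $\nu$ to be chosen, put

$$\kappa=\alpha\beta a^{p-2}=\theta\omega^{p-2},\qquad m=p(p-1)\kappa,\qquad\eta^2=\nu^2+m,\qquad\varrho_1=1-2\nu,$$

and define $\varrho\in(0,\varrho_1]$ by

$$(1-\varrho)^2/\varrho=4\eta^2/\varrho_1 . \tag{4.6}$$

*The case $\theta\le1/64$.* We take $\omega=1/2$ and $\nu^2=\max\{4(p-1)\theta,n^{-2}\}$. Then $1/n\le\nu\le1/4$, $m\le\nu^2$, and $p\kappa\le1/16$. From (4.6) and $\log(1/\varrho)\le(1-\varrho)/\sqrt\varrho$ we get

$$1-\varrho\le\sqrt2\,(1-\varrho_1),\qquad\varrho\ge1/4,\qquad\log(1/\varrho)\le4\nu . \tag{4.7}$$

*The case $\theta\ge14$, $p>1$.* We take $\omega=(4\theta)^{-1/(p-1)}$ and $\nu=1/4$. Then $\omega\le1/56$ and $\omega\kappa=1/4$. Since $(p-1)/\omega\ge\log(4\theta)\ge4$, we have $1\le m\le1/(2\omega)$. Equation (4.6) reads $\varrho+1/\varrho=5/2+8m$, so

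$$\omega^2\le\varrho\le1/10 . \tag{4.8}$$

In both cases $1-\varrho\ge2\nu\ge1/n$, as required in Proposition 4.2.

Split $u\in\mathbb R^\Lambda$ into halves $u',u''\in\mathbb R^{2n}=\mathbb C^n$, and use the orthogonal coordinates $u_\pm=(u'\pm u'')/\sqrt2$. On $\mathbb R^\Lambda$ we define $A$ by

$$(Au)_-=A_-u_-:=\tfrac12(I-\varrho_1U)u_-,\qquad(Au)_+=A_+u_+ .$$

Here $A_+$ is the identity on the constant vectors and multiplication by $\nu$ on their orthogonal complement in $\mathbb R^{2n}$. For $j\notin\Lambda$ we set $(Ax)_j=2^{-j}x_j$. Then $A$ is compact and injective, and $\|A\|\le1$. On $\mathbb R^\Lambda$ we have $A^*A\ge\nu^2$ and $A^*A\mathbf 1=\mathbf 1$. An evaluation of $A$ or $A^*$ can be simulated by one product with $U$ or $U^*$.

With a number $\lambda'>0$ chosen below, we use the exact data $y^\delta=Ax^\dagger$, where $x^\dagger$ is supported in $\Lambda$ and

$$x^\dagger=a\big((1+p\kappa)\mathbf 1+u^\dagger\big),\qquad u^\dagger_+=0,\qquad u^\dagger_-=\lambda'A_-^{-1}b .$$

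These data depend on $b$ but not on $U$. The minimizer of $J$ is unique and supported in $\Lambda$. We write it as $x^*=a(\mathbf 1+u^*)$. The term $p\kappa\mathbf 1$ in $x^\dagger$ cancels the linear part of the penalty, so $u^*$ minimizes

$$\Gamma(u)=\tfrac12\|A(u-u^\dagger)\|^2+\kappa\sum_{j\in\Lambda}\chi(u_j),\qquad\chi(t)=|1+t|^p-1-pt .$$

Replacing $\kappa\chi(t)$ by $mt^2/2$ gives a quadratic functional $\Gamma_0$. Its minimizer $u^0$ satisfies $u^0_+=0$ and $u^0_-=\lambda'(A_-^*A_-+m)^{-1}A_-^*b$. By (4.6),

$$A_-^*A_-+m=\frac{\varrho_1}{4\varrho}(I-\varrho U)(I-\varrho U^*).$$

A partial fraction decomposition now shows that $u^0_-=(2\varrho c_1/\varrho_1)\lambda'h$, with $h$ from (4.4) and

$$c_1=\frac{1-\varrho\varrho_1}{1-\varrho^2}\in[\tfrac12,1],\qquad\vartheta=\frac{\varrho_1-\varrho}{1-\varrho\varrho_1}\in[0,1].$$

We choose

$$\lambda=10^{-7}\varrho^{6k+3},\qquad\lambda'=\frac{\varrho_1}{2\varrho c_1}\,\lambda\sqrt{L(1-\varrho^2)} .$$

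Then $u^0=(s,-s)$ with $s=\lambda H$. We denote by $s^2$ the vector with entries $s_j^2$.

LEMMA 4.3. *The event $\mathcal G=\{\|u^\dagger\|^2\le L/4,\ \|s\|^2\le n/2\}$ has probability at least $1-416\lambda^2$. On $\mathcal G$ the pair $(A,y^\delta)$ is admissible, and*

$$\|u^*-u^0\|\le62\,\|s^2\| . \tag{4.9}$$

*Proof.* We have

$$\|u^\dagger\|\le2\lambda\varrho^{-1}\sqrt{L(1-\varrho^2)}\;\|(I-\varrho_1U)^{-1}b\| .$$

In the first case, (4.7) and $\mathbb E\|(I-\varrho_1U)^{-1}b\|^2=1/(1-\varrho_1^2)$ give $\mathbb E\|u^\dagger\|^2\le100\lambda^2L$. In the second case, $\|u^\dagger\|\le4\lambda\sqrt L/\varrho\le\sqrt L/2$ always holds. Moreover, $\mathbb E\|s\|^2\le8n\lambda^2$. Markov's inequality gives the bound on the probability. On $\mathcal G$ we have, in both cases,

$$\Psi(x^\dagger)\le\omega\big(1+p\kappa+\|u^\dagger\|/\sqrt L\big)\le1 .$$

The linearization of the penalty is accurate only away from its singularity at $t=-1$. We therefore move $u^0$ away from this point, in a direction where $\Gamma_0$ has small curvature. Let $q_j=(|s_j|-\frac14)_+$, let $\bar q$ be the mean of the $q_j$, and set

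$$g=q-\bar q\mathbf 1,\qquad\tilde u=(g+s,\,g-s).$$

We have $q_j\le\min\{s_j^2,|s_j|\}$, and hence $\bar q\le1/4$ on $\mathcal G$. All entries of $\tilde u$ are therefore at least $-1/2$. The entries $g_j\pm s_j$ have modulus at most $2|s_j|+\bar q$. Since both $\|g\|$ and $\|\bar q\mathbf 1\|$ are at most $\|q\|\le\|s^2\|$, it follows that

$$\|\tilde u-u^0\|\le\sqrt2\,\|s^2\|,\qquad\|\tilde u^2\|\le10\sqrt2\,\|s^2\| .$$

The vector $\tilde u-u^0=(g,g)$ has mean zero and equal halves. Thus $\nabla\Gamma_0(\tilde u)=\eta^2(\tilde u-u^0)$. For $t\ge-1/2$, Taylor's formula gives $|\kappa\chi'(t)-mt|\le2mt^2$. Consequently,

$$\|\nabla\Gamma(\tilde u)\|\le\eta^2\|\tilde u-u^0\|+2m\|\tilde u^2\|\le30\eta^2\|s^2\| .$$

In the first case $\Gamma$ is strongly convex with modulus $\nu^2\ge\eta^2/2$. Hence $\|u^*-\tilde u\|\le60\|s^2\|$, and (4.9) follows.

In the second case, (4.8) gives $Z\le2$ and $\|s\|^2\le16n\lambda^2\le10^{-4}$, so $\tilde u=u^0$. On the ball of radius $1/2$ around $u^0$ all entries lie in $(-1,1)$, where $\kappa\chi''\ge m/2$. So $\Gamma$ is strongly convex with modulus $\eta^2/2$ on this ball. Its minimizer over the ball has distance at most $60\|s^2\|<1/2$ from $u^0$. It is an interior point and therefore equals $u^*$. □

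*Proof of the lower bounds in Theorem 2.1.* We run a method on the random pair $(A,y^\delta)$, stopping it after $k$ evaluations even if the pair is not admissible. By conditioning on its random choices, we may assume that it is deterministic.

Write its output on $\Lambda$ as $a(\mathbf 1+\hat u)$. Let $\hat s$ be the first half of $\hat u$, with the entries clipped to $[-1,1]$. Clipping is nonexpansive and moves $t$ by at most $t^2$. Thus, for each index $j$ in the first half,

$$|\hat s_j-s_j|\le\begin{cases}|\hat u_j-u_j^*|+|u_j^*-u_j^0|+s_j^2&\text{on }\mathcal G,\\ 2+s_j^2&\text{otherwise.}\end{cases}$$

We average over $j$ and take expectations. Proposition 4.2, applied to $\hat H=\hat s/\lambda$, and Lemma 4.3 yield

$$\frac{\lambda\varrho^{6k+3}}{600}\le\frac1{2n}\,\mathbb E\big[1_{\mathcal G}\|\hat u-u^*\|_1\big]+\big(62\sqrt{240}+4+832\big)\lambda^2 .$$

The last term is at most $2000\lambda^2$. By the choice of $\lambda$, the first term on the right is at least $10^{-10}\varrho^{12k+6}$. Hölder's inequality gives $\Psi(\hat x-x^*)\ge\omega\|\hat u-u^*\|_1/L$. As the pair is admissible on $\mathcal G$, we conclude that

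$$\mathcal E_k\ge\tfrac12\,10^{-10}\,\omega\,\varrho^{12k+6}.$$

If $\Theta$ is small enough, we are in the first case. Then $\omega=1/2$, and (4.7) gives

$$(12k+6)\log(1/\varrho)\le72k\nu\le18+144k\sqrt{(p-1)\theta}.$$

This proves (a). If $\Theta$ is large enough and $p>1$, we are in the second case and $4\theta\le\Theta^2$. By (4.8),

$$\omega\varrho^{12k+6}\ge\omega^{37k}\ge\Theta^{-74k/(p-1)},$$

which proves (b). □

## 5. The cost of a given accuracy.

Let $N(\varepsilon)$ be the smallest $k\ge1$ with $\mathcal E_k\le\varepsilon$.

COROLLARY 5.1. *In the setting of Theorem 2.1, let $\gamma>0$. There is $\varepsilon_0>0$ such that, whenever $0<\varepsilon\le\varepsilon_0$ and $\log(1/\varepsilon)\le\alpha^{-1/(2\gamma)}$,*

$$N(\varepsilon)\asymp\min\bigg\{\alpha^{-\frac1{2\gamma}},\ \Big(\frac{\log^2(1/\varepsilon)}{(p-1)\alpha}\Big)^{\frac1{2+2\gamma}}\bigg\}.$$

*The second term is infinite for $p=1$. The number $\varepsilon_0$ and the implied constants depend only on $K$ and $\gamma$.*

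*Proof.* Denote the two terms by $k_0$ and $k_1$. Both are at least one. If $k\le c'\min\{k_0,k_1\}$ with a small $c'$, Theorem 2.1(a) gives $\mathcal E_k\ge c\sqrt\varepsilon>\varepsilon$.

If $k=\lceil C'k_0\rceil$ with a large $C'$, Theorem 2.1(b) gives $\mathcal E_k\le Ce^{-2k_0}\le C\varepsilon^2\le\varepsilon$.

Finally, let $k_1\le k_0$. Then $m_1=(p-1)\alpha k_1^{2\gamma}\le1$ and $k_1\sqrt{m_1}=\log(1/\varepsilon)$. With $n=\lceil8k_1\rceil$, the bound (3.5) is at most $9\exp(-n\sqrt{m_1}/4)\le9\varepsilon^2\le\varepsilon$. □

Let us fix $\varepsilon\le\varepsilon_0$ and let $\alpha$ be small. For fixed $\gamma$, choosing $p>1$ reduces the order of the cost exactly when $p-1$ is large compared with $\alpha^{1/\gamma}$. For $B^1_{p,p}([0,1])$ we have $\gamma=1$. The cost is then of order $\alpha^{-1/2}$ for $p=1$ and of order $\alpha^{-1/4}$ for every fixed $p\in(1,2]$. Thus the whole gain in the exponent is obtained by an arbitrarily small fixed increase of $p$.

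For $\beta_j\equiv1$ we have $\gamma=1/p-1/2$. The cost is of order $\alpha^{-1}$ for $p=1$ and of order $\alpha^{-p/(p+2)}$ for fixed $p\in(1,2]$, where the case $p=2$ follows directly from Theorem 2.1(a). Every fixed $p$ strictly between $1$ and $2$ is therefore cheaper than both endpoints.

For a linear operator, the surrogate iteration of [5, 16] applies componentwise shrinkage to $x+A^*(y^\delta-Ax)/C_0$, where $C_0\ge\|A\|^2$. Let $\omega_1=\beta_1^{1/p}$ and $4\omega_1^2\alpha\le1$. Let $A$ be diagonal with norm one and first entry $2\omega_1\sqrt\alpha$, and take exact data for $x^\dagger=(1/\omega_1,0,0,\dots)$.

In the variable $t=\omega_1x_1$, the functional is $\alpha(2(t-1)^2+|t|^p)$. Its minimizer exceeds $1/2$, while one step increases $|t|$ by at most $4\omega_1^2\alpha$. Starting from zero, the iteration thus needs at least $1/(16\omega_1^2\alpha)$ steps to reach the error $1/4$. For the Besov penalties used in [16] and fixed $p>1$, the worst-case number of evaluations for linear problems can therefore be reduced from at least order $\alpha^{-1}$ to order $\alpha^{-1/4}$, and no further.

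## REFERENCES

[1] A. BECK AND M. TEBOULLE, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., 2 (2009), pp. 183–202.

[2] M. BRAVERMAN, E. HAZAN, M. SIMCHOWITZ, AND B. WOODWORTH, *The gradient complexity of linear regression*, in Proceedings of COLT 2020; arXiv:1911.02212.

[3] K. BREDIES AND D. A. LORENZ, *Linear convergence of iterative soft-thresholding*, J. Fourier Anal. Appl., 14 (2008), pp. 813–837.

[4] C. CHEN, E. N. W. EPPERLY, M. W. MAHONEY, R. A. MEYER, AND J. URSCHEL, *A new angle on matrix-vector complexity*, arXiv:2611.31955, 2026.

[5] I. DAUBECHIES, M. DEFRISE, AND C. DE MOL, *An iterative thresholding algorithm for linear inverse problems with a sparsity constraint*, Comm. Pure Appl. Math., 57 (2004), pp. 1413–1457.

[6] M. DEREZIŃSKI, E. N. EPPERLY, AND R. A. MEYER, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

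[7] P. DIACONIS AND S. N. EVANS, *Linear functionals of eigenvalues of random matrices*, Trans. Amer. Math. Soc., 353 (2001), pp. 2615–2633.

[8] J. DIAKONIKOLAS AND C. GUZMÁN, *Complementary composite minimization, small gradients in general norms, and applications*, Math. Program., 208 (2024), pp. 319–363.

[9] O. FERCOQ, A. GRAMFORT, AND J. SALMON, *Mind the duality gap: safer rules for the Lasso*, in Proceedings of ICML 2015, pp. 333–342.

[10] C. GUZMÁN AND A. NEMIROVSKI, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity, 31 (2015), pp. 1–14.

[11] T. LOGINOV, A. GASNIKOV, Y. DORN, A. SHESTAKOV, N. TUPITSA, O. OSMANOV, AND D. DVINSKIKH, *The complexity of convex optimization with mismatched geometry*, arXiv:2609.32910, 2026.

[12] D. MARTÍNEZ-RUBIO, B. BULLINS, C. GUZMÁN, AND M. MOLINA, *Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization*, arXiv:2609.21880, 2026.

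[13] A. S. NEMIROVSKY AND D. B. YUDIN, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[14] YU. NESTEROV, *Gradient methods for minimizing composite functions*, Math. Program., 140 (2013), pp. 125–161.

[15] Y. OUYANG, *An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball*, arXiv:2609.10314, 2026.

[16] R. RAMLAU, *Regularization properties of Tikhonov regularization with sparsity constraints*, Electron. Trans. Numer. Anal., 30 (2008), pp. 54–74.

[17] R. RAMLAU AND G. TESCHKE, *A Tikhonov-based projection iteration for nonlinear ill-posed problems with sparsity constraints*, Numer. Math., 104 (2006), pp. 177–203.

[18] O. SHAMIR, *A simple complexity lower bound for solving $Ax=b$*, arXiv:2609.10874, 2026.

[19] B. SZ.-NAGY AND C. FOIAŞ, *Harmonic Analysis of Operators on Hilbert Space*, North-Holland, Amsterdam, 1970.

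[20] P. TSENG, *On accelerated proximal gradient methods for convex-concave optimization*, manuscript, University of Washington, 2008.
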